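# The exact complexity exponent of a quadratic penalty method in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Grapiglia's quadratic penalty method, with the Armijo gradient method as inner solver, on a fixed problem with $n\ge2$ variables and $m$ equality constraints. The data are of class $C^p$ with $p\ge2$, the objective has compact sublevel sets, and the starting point is approximately feasible. No constraint qualification is assumed. For any first penalty parameter $\sigma_0\in[1,\epsilon^{-2}]$, we show that an $\epsilon$-approximate KKT point is found within $\mathcal O(\epsilon^{-3-\theta})$ evaluations, where $\theta=\min\{1,\min\{m,2\}(n-2)/(p-1)\}$. For real analytic data the bound is $\mathcal O(\epsilon^{-3})$. The constants depend on the problem and on its dimension. For all $n$, $m$ and $p$, we construct a single problem on which the exponent $3+\theta$ is attained, up to a logarithmic factor, along a sequence of tolerances when $\sigma_0=\epsilon^{-2}$. If $m\ge2$, this can also be done for any prescribed constant $\sigma_0$.

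**Keywords:** Nonlinear programming; quadratic penalty method; worst-case complexity; Armijo line search; quantitative Sard theorem

**AMS subject classifications:** 90C30; 65Y20; 58K05

## 1. Introduction

### 1.1. *Motivation and contributions*

The quadratic penalty method solves a constrained problem through a sequence of unconstrained ones, in which the squared constraint violation receives a growing weight $\sigma$. Grapiglia [6] analysed a version that starts from an approximately feasible point and may return to it between subproblems. With $\sigma_0=\epsilon^{-2}$ and a gradient inner solver, it finds an $\epsilon$-approximate KKT point of an equality constrained problem in $\mathcal O(\epsilon^{-4})$ evaluations, without any constraint qualification.

That analysis concerns a problem in $\mathbb R^n$ whose objective has compact sublevel sets. The experiments in [6] hold such a problem fixed, decrease $\epsilon$, and measure the exponent of the evaluation count. They find about $2.14$. This suggests the following question:

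*What is the largest exponent that the method can display on a single problem?*

For $n\ge2$ variables, $m\ge1$ constraints and $C^p$ data, define

$$\bar m=\min\{m,2\},\qquad \theta=\min\left\{1,\ \bar m\,\frac{n-2}{p-1}\right\},\tag{1}$$

with $\theta=0$ if $p=\infty$. Assuming compact sublevel sets, an approximately feasible start and the inner solver used in the experiments of [6], we prove the following.

1. If $2\le p<\infty$ and $1\le\sigma_0\le\epsilon^{-2}$, the method needs $\mathcal O(\epsilon^{-3-\theta})$ evaluations.
2. If the data are real analytic, or $C^2$ and definable in an o-minimal structure, it needs $\mathcal O(\epsilon^{-3})$ evaluations.
3. For all $n$, $m$ and $2\le p\le\infty$, there is one problem, with one feasible starting point, on which the method with $\sigma_0=\epsilon^{-2}$ needs at least $\epsilon^{-3-\theta}|\log\epsilon|^{-n}$ evaluations along a sequence $\epsilon\to0$. If $m\ge2$, the same holds for any prescribed constant $\sigma_0$.

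For $\sigma_0=\epsilon^{-2}$, the answer is therefore $3+\theta$. The exponent $4$ is attained exactly when $p\le n-1$ if $m=1$, and exactly when $p\le2n-3$ if $m\ge2$. A second constraint doubles the excess over $3$, up to the cap, and further constraints change nothing. With two or more constraints, increasing the penalty gradually does not lower the worst exponent.

The second constraint matters because the method slows down in two ways. A large constraint Jacobian forces short steps. A large multiplier magnifies small oscillations of the constraints into a long, winding valley. With one constraint these effects exclude each other near stationary points. With two, each constraint can supply one of them.

### 1.2. *Related literature*

Given a feasible starting point, Lin, Ma and Xu [8] obtained a bound of $\tilde{\mathcal O}(\epsilon^{-4})$ for a proximal-point penalty method, which improves to $\tilde{\mathcal O}(\epsilon^{-3})$ under a non-singularity condition. For the method studied here, Goyens and Grapiglia [5] recently obtained $\tilde{\mathcal O}(\epsilon^{-3})$ under a Polyak–Łojasiewicz (PL) condition on the constraint violation. Without that condition their first-order bound remains $\tilde{\mathcal O}(\epsilon^{-4})$. Bounds for a different, two-phase method with unscaled KKT conditions are given by Birgin *et al.* [1]. We know of no earlier lower bound for the method of [6].

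In the unconstrained case, Cartis, Gould and Toint [3] gave slow examples for steepest descent. Gratton, Sim and Toint [7] showed that its complexity on a fixed function is $o(\epsilon^{-2})$, and their nearly matching example has unbounded iterates. The oracle lower bounds of Carmon *et al.* [2] let the dimension grow as $\epsilon\to0$. Oracle complexity in fixed dimension goes back to Vavasis [11]. Our lower bounds concern one method, and are not oracle lower bounds.

Our upper bound builds on Yomdin's quantitative Sard theory [13,14], which estimates near-critical values through local polynomial approximation. Applied directly to the penalty function, that theory gives the exponent $3+3(n-1)/(p-1)$. We replace the factor $3$ by $\bar m$ by treating the multiplier as an extra variable. We replace $n-1$ by $n-2$ by showing that, where steps are short, near-critical points lie close to hypersurfaces. The valleys in our examples use Peano's curve [9] and the idea of Whitney's counterexample to Sard's theorem [12].

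### 1.3. *Contents*

Section 2 states the assumptions and estimates the near-critical values of the penalty function. Section 3 describes the method and bounds its step sizes. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Appendix 1 constructs the curve used in the examples.

### 1.4. *Notation*

We write $\|\cdot\|$ for the Euclidean norm and its induced norms, and $e_1$ for the first coordinate vector. The letter $C$ denotes positive constants whose value may change from line to line. They may depend on the problem and on the fixed parameters of the method, but never on $\epsilon$ or $\sigma$.

## 2. Problem definition and auxiliary results

Consider the problem

$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad c(x)=0,\tag{2}$$

where $n\ge2$ and $c:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$. A point $x$ is an *$\epsilon$-approximate KKT point* if $\|c(x)\|\le\epsilon$ and $\|\nabla f(x)+J(x)^T\lambda\|\le\epsilon$ for some $\lambda$. We assume:

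**A1.** Problem (2) is feasible.

**A2.** Every sublevel set of $f$ is compact.

**A3.** The functions $f$ and $c$ are of class $C^p$, with $2\le p\le\infty$.

Fix a level $\bar f$, to be specified in Section 3. For $\sigma\ge1$, let

$$Q_\sigma=f+\frac\sigma2\|c\|^2,\qquad \Omega_\sigma=\{x:Q_\sigma(x)\le\bar f\},\qquad w_\sigma(x)=\|J(x)\|+\sigma^{-1/4}.$$

All the sets $\Omega_\sigma$ lie in the compact set $\{f\le\bar f\}$. On a fixed large ball around it, $w_\sigma$ is bounded and Lipschitz continuous, uniformly in $\sigma$. For $x\in\Omega_\sigma$ we have

$$\|c(x)\|\le C\sigma^{-1/2},\qquad \|\nabla^2Q_\sigma(x)\|\le C\sigma w_\sigma(x)^2,\qquad \sigma w_\sigma(x)^2\ge\sqrt\sigma.\tag{3}$$

The first lemma is known; for polynomials it is due to Yomdin [13]. We include its short proof, which uses standard facts on o-minimal structures [4]. The polynomials of bounded degree form a definable family.

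**Lemma 2.1.** *Let $\{\Psi_a\}$ be a definable family of $C^1$ functions on an open ball of $\mathbb R^N$. There is a constant $C$ such that, for all $a$ and all $g>0$, the set $V=\Psi_a(\{\|\nabla\Psi_a\|\le g\})$ can be covered by $C$ intervals of length $g$.*

**Proof.** By definable choice, there are maps $\xi:V\to\{\|\nabla\Psi_a\|\le g\}$, depending definably on $(a,g)$, with $\Psi_a(\xi(t))=t$. By cell decomposition, $V$ is a union of a uniformly bounded number of points and intervals, and on each interval $\xi$ is $C^1$ with monotone coordinates. There $1=\langle\nabla\Psi_a(\xi),\xi'\rangle\le g\|\xi'\|$. Hence each interval has length at most $gN$ times the diameter of the ball. ■

For $g,w>0$, define

$$E(g,w)=\{x\in\Omega_\sigma:\ \|\nabla Q_\sigma(x)\|\le2g,\ \ w\le w_\sigma(x)<2w\}.$$

**Lemma 2.2.** *Under A2 and A3, there is a constant $C_*\ge2$ with the following property. If $w\ge C_*\sigma^{-1/4}$ and $g/(\sigma w^2)\le r\le1$, then $E(g,w)$ can be covered by $Cw^{-1}r^{1-n}$ balls of radius $r$.*

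**Proof.** We may assume that $E=E(g,w)$ is nonempty, so that $w\le C$. If $r\ge w$, then $Cr^{-n}\le Cw^{-1}r^{1-n}$ balls suffice.

Let $r<w$, and let $\eta>0$ be a small constant. Cover $E$ by $Cw^{-n}$ balls of radius $\eta w$ centred in $E$. Consider one of them, with centre $\bar x$, and let $v$ be a leading unit right singular vector of $\bar J=J(\bar x)$. Note that $\|\bar J\|\ge w/2$. For points $x,x'\in E$ in this ball,

$$\nabla Q_\sigma(x')-\nabla Q_\sigma(x)=\nabla f(x')-\nabla f(x)+\sigma(J(x')-J(x))^Tc(x)+\sigma J(x')^T(c(x')-c(x)).$$

By (3), the right-hand side differs from $\sigma\bar J^T\bar J(x'-x)$ by at most

$$C(\sqrt\sigma+\eta\sigma w^2)\|x'-x\|\le C(C_*^{-2}+\eta)\,\sigma w^2\|x'-x\|.$$

Choose $\eta$ and $C_*$ so that $C(C_*^{-2}+\eta)\le1/8$. Write $x'-x=tv+v^\perp$ with $v^\perp\perp v$, and take the inner product with $v$. This gives

$$4g\ge\sigma w^2\left(\frac{|t|}4-\frac{|t|+\|v^\perp\|}8\right),$$

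so $|t|\le\|v^\perp\|+32r$. Thus the part of $E$ in this ball can be covered by $C(w/r)^{n-1}$ balls of radius $r$. Multiplying by $Cw^{-n}$ completes the proof. ■

**Lemma 2.3.** *Suppose that A2 and A3 hold with $p<\infty$. Let $0<g\le1$ and $w\ge C_*\sigma^{-1/4}$, and put*

$$\Lambda=\begin{cases}\max\{1,1/w\},&m=1,\\ \sqrt\sigma,&m\ge2,\end{cases}\qquad r=(g/\Lambda)^{1/(p-1)}.$$

*Then $g/(\sigma w^2)\le r\le1$, and $Q_\sigma(E(g,w))$ can be covered by $Cw^{-1}r^{1-n}$ intervals of length $gr$.*

**Proof.** We have $1\le\Lambda\le\sqrt\sigma\le\sigma w^2$ and $g/\Lambda\le r\le1$, which gives the first claim.

Next, $\sigma\|c\|\le C\Lambda$ on $E(g,w)$. For $m\ge2$ this is (3). For $m=1$ it follows from $\sigma|c|\,\|J\|=\|\nabla Q_\sigma-\nabla f\|\le C$ and $\|J\|\ge w/2$.

Take one of the balls given by Lemma 2.2, with centre $\bar x$. For $\|v\|\le1$ and $\|\nu\|\le C$, define

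$$\mathcal L(v,\nu)=f(\bar x+rv)+\Lambda\nu^Tc(\bar x+rv)-\frac{\Lambda^2}{2\sigma}\|\nu\|^2.$$

If $x=\bar x+rv\in E(g,w)$ and $\nu=\sigma c(x)/\Lambda$, then

$$\mathcal L(v,\nu)=Q_\sigma(x),\qquad\nabla_\nu\mathcal L(v,\nu)=0,\qquad\|\nabla_v\mathcal L(v,\nu)\|\le2gr.$$

Replace $f$ and $c$ by their Taylor polynomials of degree $p-1$ at $\bar x$. This turns $\mathcal L$ into a polynomial of degree at most $p$, and changes its value and gradient by at most $C\Lambda r^p=Cgr$. By Lemma 2.1, the values $Q_\sigma(x)$ at these points lie in $C$ intervals of length $gr$. Summing over the balls gives the result. ■

## 3. Algorithm and step size analysis

Fix parameters $\alpha>1$, $t_0>0$ and $\beta,\rho\in(0,1)$. The following is the method of [6], with the inner solver used in its experiments.

> **Algorithm 1. Quadratic penalty method**
>
> **Step 0.** Take $\epsilon\in(0,1)$, $\sigma_0\in[1,\epsilon^{-2}]$ and $x_0$ with $\|c(x_0)\|^2\le\epsilon^2/2$. Set $k=0$.
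>
> **Step 1.** Run Algorithm 2 with $\sigma=\sigma_k$, starting from whichever of $x_0$ and $x_k$ has the smaller value of $Q_{\sigma_k}$. Call the output $x_{k+1}$.
>
> **Step 2.** If $\|c(x_{k+1})\|\le\epsilon$, stop. Otherwise set $\sigma_{k+1}=\alpha\sigma_k$, increase $k$ by one and go to Step 1.

> **Algorithm 2. Armijo gradient method**
>
> **Step 0.** Take a starting point $x^0$ and set $i=0$.
>
> **Step 1.** If $\|\nabla Q_\sigma(x^i)\|\le\epsilon$, return $x^i$.
>
> **Step 2.** Let $s_i$ be the largest $t\in\{t_i,\beta t_i,\beta^2t_i,\dots\}$ such that
> $$Q_\sigma(x^i-t\nabla Q_\sigma(x^i))\le Q_\sigma(x^i)-\rho t\|\nabla Q_\sigma(x^i)\|^2.\tag{4}$$
>
> **Step 3.** Set $x^{i+1}=x^i-s_i\nabla Q_\sigma(x^i)$ and $t_{i+1}=s_i/\beta$. Increase $i$ by one and go to Step 1.

The final point is an $\epsilon$-approximate KKT point with $\lambda=\sigma_kc(x_{k+1})$. Let $PE(\epsilon)$ be the total number of evaluations of the penalty functions and their gradients.

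By [6, Lemma 2.2], the test in Step 2 of Algorithm 1 can fail only if $\sigma_k<4(f(x_0)-\min f)\epsilon^{-2}$. Therefore every penalty parameter that is used satisfies

$$\sigma_k\le C\epsilon^{-2}.\tag{5}$$

Consequently $Q_{\sigma_k}(x_0)\le\bar f$ for a constant $\bar f$, which we now fix, and all inner iterates lie in $\Omega_{\sigma_k}$. The point $x_0$ may vary with $\epsilon$, provided that $f(x_0)$ stays bounded.

Let $t_i^*$ be the largest number such that (4) holds on $[0,t_i^*]$. The corresponding segment lies in $\{Q_\sigma\le Q_\sigma(x^i)\}$, and (4) is an equality at $t_i^*$. If $L$ bounds from above the second derivative of $Q_\sigma$ in the unit direction of this segment, Taylor's formula gives

$$t_i^*\ge2(1-\rho)/L.\tag{6}$$

Moreover, either $s_i=t_i$ or $s_i>\beta t_i^*$.

**Lemma 3.1.** *Under A1–A3, there is a constant $\nu>0$ such that every inner step satisfies $s_i\,\sigma w_\sigma(x^i)^2\ge\nu$. A run with $I$ inner iterations uses at most $3I+C(1+\log\sigma)$ evaluations.*

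**Proof.** Write $w_i=w_\sigma(x^i)$. Since $Q_\sigma$ is bounded below, (4) implies

$$t\|\nabla Q_\sigma(x^i)\|\le C\sqrt t.\tag{7}$$

Suppose that $t_i^*\le1/(\sigma w_i^2)$. By (7) and (3), the segment corresponding to $[0,t_i^*]$ has length at most $C/(\sqrt\sigma w_i)\le Cw_i$. So $\|\nabla^2Q_\sigma\|\le C\sigma w_i^2$ on it. By (6), in all cases $t_i^*\ge1/(C\sigma w_i^2)$.

For small $\nu$, this proves the claim whenever backtracking occurs. It also covers $i=0$, because $t_0\sigma w_0^2\ge t_0$.

Now let $i$ be the first index at which the claim fails. Then $i\ge1$ and $s_{i-1}=\beta s_i<\nu\sigma^{-1/2}$. By (7), $\|x^i-x^{i-1}\|\le C\sqrt\nu\,\sigma^{-1/4}$. Hence, for small $\nu$,

$$w_{i-1}\le(1+C\sqrt\nu)w_i\le\beta^{-1/2}w_i.$$

It follows that $s_{i-1}\sigma w_{i-1}^2\le s_i\sigma w_i^2<\nu$, a contradiction.

Finally, the total number of backtracks is $I+\log_{1/\beta}(t_0/t_I)$, and $t_I\ge1/(C\sigma)$. ■

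Combining (4) with Lemma 3.1, we get

$$Q_\sigma(x^i)-Q_\sigma(x^{i+1})\ge\frac{\|\nabla Q_\sigma(x^i)\|^2}{C\sigma w_\sigma(x^i)^2}\ge\frac{\|\nabla Q_\sigma(x^i)\|^2}{C\sigma}.\tag{8}$$

## 4. Worst-case evaluation complexity analysis

### 4.1. *Problems with finite smoothness*

**Theorem 4.1.** *Suppose that A1–A3 hold with $p<\infty$, and let $\theta$ be given by (1). Then $PE(\epsilon)\le C\epsilon^{-3-\theta}$.*

**Proof.** We show that the number of inner iterations for a parameter $\sigma$ satisfies

$$I\le C\left(\sigma\epsilon^{-1-\theta}+\sqrt\sigma\,\epsilon^{-2}\right).\tag{9}$$

If $\theta=1$, this follows by summing (8). Assume that $\theta<1$, and write $\vartheta=(n-2)/(p-1)$, so that $\theta=\bar m\vartheta$.

By (8), at most $C\sigma$ iterations have $\|\nabla Q_\sigma(x^i)\|>1$. Likewise, at most $C\sqrt\sigma\epsilon^{-2}$ iterations have $w_\sigma(x^i)<C_*\sigma^{-1/4}$. Divide the remaining iterations into the classes

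$$g<\|\nabla Q_\sigma(x^i)\|\le2g,\qquad w\le w_\sigma(x^i)<2w,$$

where $g\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $g\le1$, and $w\in C_*\sigma^{-1/4}\{1,2,4,\dots\}$ with $w\le C$.

Within one class, (8) shows that the values $Q_\sigma(x^i)$ are at least $g^2/(C\sigma w^2)$ apart. Take $r$ and $\Lambda$ from Lemma 2.3. An interval of length $gr$ contains at most $1+C\sigma w^2r/g\le C\sigma w^2r/g$ of these values. Hence the class has at most

$$C\,w^{-1}r^{1-n}\cdot\frac{\sigma w^2r}{g}=C\,\frac{\sigma w}{g}\left(\frac\Lambda g\right)^{\vartheta}\tag{10}$$

members.

If $m=1$, then $\Lambda\le C/w$, and (10) is at most $C\sigma w^{1-\vartheta}g^{-1-\vartheta}$, where $\vartheta<1$. If $m\ge2$, then $\Lambda\le C/\epsilon$ by (5), and (10) is at most $C\sigma\epsilon^{-\vartheta}wg^{-1-\vartheta}$. In both cases the sums over $w$ and $g$ are geometric, and their total is at most $C\sigma\epsilon^{-1-\theta}$. This proves (9).

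The parameters $\sigma_k$ increase geometrically and satisfy (5). Summing (9) over $k$ and using Lemma 3.1 gives the theorem. ■

In particular, $PE(\epsilon)=\mathcal O(\epsilon^{-3})$ for $C^2$ problems in two variables. For $C^\infty$ problems in any fixed dimension, $PE(\epsilon)=\mathcal O(\epsilon^{-3-\delta})$ for every $\delta>0$.

### 4.2. *Analytic and definable problems*

**Theorem 4.2.** *Suppose that A1–A3 hold, and that the restrictions of $f$ and $c$ to balls are definable in a common o-minimal structure, as is the case for real analytic data. If $\sigma_T$ is the last penalty parameter, then*

$$PE(\epsilon)\le C\sigma_T/\epsilon\le C\epsilon^{-3}.$$

**Proof.** Apply Lemma 2.1 to the family $\{Q_\sigma\}$ on a ball containing $\{f\le\bar f\}$. By (8), for $g\le1$ at most $C\sigma/g$ iterations satisfy $g<\|\nabla Q_\sigma(x^i)\|\le2g$. At most $C\sigma$ iterations have gradient norm above $1$. Thus $I\le C\sigma/\epsilon$, and we sum over $k$ as before. ■

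**Remark 4.3.** Theorem 4.2 applies to the polynomial test problems of [6]. If the PL condition of [5] also holds and $\sigma_0$ is constant, then $\sigma_T=\mathcal O(\epsilon^{-1})$ by [5, Lemma 4.3]. The bound then becomes $\mathcal O(\epsilon^{-2})$.

## 5. Sharpness of the bounds

Fix $\bar\sigma\ge1$. Let $d=n-1$ and write $x=(y,z)\in\mathbb R^d\times\mathbb R$. Our examples have the form

$$f(y,z)=F(y)+\tfrac12(z-1)^2,\qquad c(y,z)=(\kappa z,\ h(y),\ 0,\dots,0),$$

where $h$ is omitted if $m=1$. With $\mu=1+\kappa^2\sigma$ and $H_\sigma=F+\frac\sigma2h^2$, we have

$$Q_\sigma(y,z)=H_\sigma(y)+\frac\mu2\Big(z-\frac1\mu\Big)^2+\frac12-\frac1{2\mu}.\tag{11}$$

Along a subsequence of $\sigma\in\{\bar\sigma\alpha^k:k\ge1\}$, the numbers $\log_\beta(t_0\sigma)$ converge modulo $1$. Choose $\kappa>0$ so that $\log_\beta(t_0\mu)$ converges to $1/2$ modulo $1$ along it. We obtain an infinite set $\Sigma\subset\{\bar\sigma\alpha^k:k\ge1\}$ such that, for $\sigma\in\Sigma$,

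$$t_0\mu\ge1\qquad\text{and}\qquad|1-t\mu|\ge1-\beta^{1/4}\quad\text{for all }t\in t_0\beta^{\mathbb Z}.\tag{12}$$

### 5.1. *Short steps in a long valley*

Algorithm 2 tries to lengthen its step at every iteration. The next lemma shows that the variable $z$ prevents lasting success.

**Lemma 5.1.** *There are constants $\kappa_0\in(0,1/2]$ and $C$, depending only on $\beta$ and $\rho$, with the following property. Let $\sigma\in\Sigma$, and start Algorithm 2 at $(y^0,0)$, where $\|\nabla H_\sigma(y^0)\|\le1$. Suppose that $\|\nabla^2H_\sigma\|\le\kappa_0\mu$ on a convex set containing the $y$-projection of the initial sublevel set of $Q_\sigma$. Then $s_i\le C/\mu$ for all $i$.*

**Proof.** Let $v_i=\|\nabla H_\sigma(y^i)\|/|\mu z^i-1|$. By (12) the denominator never vanishes. We have $v_0\le1$ and

$$v_{i+1}\le v_i\,\frac{1+s_i\mu/2}{|1-s_i\mu|}.$$

The last factor is at most $1$ if $s_i\ge4/\mu$. It is always at most $K=3/(1-\beta^{1/4})$.

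The second derivative of $Q_\sigma$ in the unit search direction lies within $\kappa_0\mu$ of $\mu/(1+v_i^2)$. By (6) and induction, $s_i\ge\beta(1-\rho)/\mu$ for all $i$. Choose $V_0\ge1$ and $\kappa_0$ so that

$$\frac4\beta\left(\frac1{1+V_0^2}+\kappa_0\right)\le2(1-\rho).$$

If $v_i\ge V_0$, then (6) gives $t_i^*\ge4/(\beta\mu)$, so $s_i\ge\min\{t_i,4/\mu\}$.

Consider a maximal string of consecutive indices with $v_i\ge V_0$. At its first index, $v_i\le KV_0$. Along the string, the step grows by the factor $1/\beta$ until it reaches $4/\mu$, and it then stays at or above $4/\mu$. So at most $N=\lceil\log_{1/\beta}(4/(\beta(1-\rho)))\rceil$ of these indices have $s_i<4/\mu$. Therefore $v_i\le V:=K^{N+1}V_0$ for all $i$.

Finally, decrease $\kappa_0$ so that $\kappa_0\le1/(2(1+V^2))$. The second derivative along every step is then at least $\mu/(2(1+V^2))$. Since the step decreases $Q_\sigma$, we get $s_i\le4(1+V^2)/\mu$. ■

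Let $\Gamma:\mathbb R\to\mathbb R^d$ be a smooth curve parametrized by arc length, and let $P(y)=\operatorname{dist}(y,\Gamma)^2$. We call $\{P<\varrho^2\}$ a *regular tube* of radius $\varrho\le1$ if each of its points has a unique nearest point $\Gamma(S(y))$, the functions $S$ and $P$ are smooth on it, and

$$\tfrac12\le\|\nabla S\|\le2,\qquad\langle\nabla S,\nabla P\rangle=0,\qquad\|\nabla^2P\|\le C_0.$$

Here $C_0$ depends only on $d$. It is provided by the next lemma, which is proved in Appendix 1.

**Lemma 5.2.** *Let $d\ge2$. There are constants $\eta\in(0,1)$ and $C_0,C_1,\dots$ such that, for each $M\ge2$, there exist a curve $\Gamma$, a number $\ell\ge1$ and a function $S\in C^\infty(\mathbb R^d)$ with these properties.*

*(a) $\Gamma(u)=ue_1$ for $u\le0$, $\Gamma([0,\ell])\subset[0,1]^d$, the first coordinate of $\Gamma(\ell)$ is $1$, and $\Gamma(u)=\Gamma(\ell)+(u-\ell)e_1$ for $u\ge\ell$. Moreover, $\ell\ge\eta M^{d-1}(\log M)^{-d}$.*

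*(b) $\Gamma$ has a regular tube of radius $\eta/M$, on which $S$ is the parameter of the nearest point.*

*(c) $S(y)=y_1$ for $y_1\le0$, and $S(y)=y_1-1+\ell$ for $y_1\ge1$. Everywhere, $|S(y)-y_1|\le C_0M^{d-1}$ and $\|D^iS\|\le C_iM^{\max\{i,d\}-1}$ for $i\ge1$.*

**Lemma 5.3.** *In the setting of Lemma 5.1, let $\epsilon\le\sigma^{-1/2}$ and $\gamma=4\sigma^{-1/2}$. Suppose that $y^0=\Gamma(0)$, where $\Gamma$ has a regular tube of radius $\varrho$. Let $S_1\ge0$ and $S_2\ge S_1+\varrho$. Suppose that, on the part of the tube where $S\le S_2$,*

$$\nabla H_\sigma=-\psi\nabla S+e,\qquad\psi\ge\gamma,\qquad\|e\|\le\sigma^{-2},$$

*and that $\psi=\gamma$ where $S_1\le S\le S_2$. There is a constant $\hat C$, depending only on $\beta,\rho,\kappa,C_0$ and an upper bound for $Q_\sigma(x^0)-\inf Q_\sigma$, such that if $\varrho\ge\hat C\sigma^{-1/2}$, then Algorithm 2 performs at least*

$$\hat C^{-1}\min\{\sigma^2,\ (S_2-S_1)\sigma^{3/2}\}$$

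*iterations.*

**Proof.** By Lemma 5.1 and (4),

$$\sum_i\|y^{i+1}-y^i\|^2\le\frac C\sigma\sum_is_i\|\nabla Q_\sigma(x^i)\|^2\le\frac C\sigma.\tag{13}$$

For large $\hat C$, every step therefore has length at most $\varrho/4$.

If $P(y^i)\le\varrho^2/4$ and $S(y^i)\le S_2$, the next step stays in the tube. Since $\nabla S\perp\nabla P$ and $\|\nabla P\|\le2$,

$$P(y^{i+1})\le P(y^i)+2s_i\sigma^{-2}+C_0\|y^{i+1}-y^i\|^2.$$

By (13) and induction, $P(y^i)\le C/\sigma\le\varrho^2/4$ during the first $\sigma^2$ iterations, as long as $S$ has not exceeded $S_2$. At such points $\|\nabla H_\sigma\|\ge\gamma/2-\sigma^{-2}>\epsilon$, so the algorithm does not stop.

Suppose that $S$ exceeds $S_2$ within $\sigma^2$ iterations. Each step changes $S$ by at most $\varrho/2$. Hence the final passage through $[S_1,S_2]$ begins at a point with $S\le(S_1+S_2)/2$. During this passage $\|\nabla H_\sigma\|\le3\gamma$, so each step changes $S$ by at most $C\sigma^{-3/2}$. The bound follows. ■

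### 5.2. *Choice of the scales*

Both examples are sums of blocks indexed by $j\ge1$. Put $p_j=p$ if $p<\infty$, and $p_j=j+2$ otherwise. For block $j$ we first choose a small $b\in(0,1)$, and then a large $\sigma=\hat\sigma_j\in\Sigma$ with $\hat\sigma_j>\hat\sigma_{j-1}$, where $\hat\sigma_0=1$. We set $\gamma=4\sigma^{-1/2}$.

If $\theta>0$, then $d\ge2$, and we apply Lemma 5.2 with $M=b\sigma^{\theta/(2(d-1))}$. If $\theta=0$, we take $M=\ell=1$, $\Gamma(u)=ue_1$ and $S(y)=y_1$. In both cases, for large $\sigma$,

$$1\le M\le b\sqrt\sigma,\qquad M^{d-1}\le b\sqrt\sigma,\qquad M^{p_j-1}\le b\sigma^{\bar m/2}.\tag{14}$$

Block $j$ uses this curve scaled by a prescribed factor $a_j\le1$. Its tube has radius $\eta a_j/M$, which is at least $\hat C\sigma^{-1/2}$ for small $b$. With $S_2-S_1=a_j\ell$, Lemma 5.3 gives at least

$$C(j,b)^{-1}\sigma^{(3+\theta)/2}(\log\sigma)^{-d}$$

iterations. For large $\sigma$, this is at least

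$$\epsilon^{-3-\theta}|\log\epsilon|^{-n}\quad\text{for both }\epsilon=\sigma^{-1/2}\text{ and }\epsilon=(a_j/\sigma)^{1/2}.\tag{15}$$

Below, $C(j)$ denotes constants that are independent of $b$ and $\sigma$. We also fix a smooth, even, convex function $\Theta$ that vanishes on $[-1,1]$, grows quadratically and has a bounded second derivative.

### 5.3. *Two or more constraints*

**Theorem 5.4.** *Let $n\ge2$, $m\ge2$ and $2\le p\le\infty$, and fix $\alpha,\beta,\rho,t_0$ and $\bar\sigma\ge1$. There is a problem satisfying A1–A3, with feasible point $x_0=0$, for which the following holds. For each of the rules $\sigma_0=\epsilon^{-2}$ and $\sigma_0=\bar\sigma$,*

$$PE(\epsilon)\ge\epsilon^{-3-\theta}|\log\epsilon|^{-n}$$

*along a sequence $\epsilon\to0$.*

**Proof.** *Construction.* Let $F(y)=-y_1+\sum_{i=1}^d\Theta(y_i)$. Let $B$ be a ball centred at $0$ that contains $\{F\le1/2\}$ and $[-1,1]^d$.

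Choose a smooth function $\varphi$ that vanishes on $(-\infty,1]$ and is positive on $(1,\infty)$, such that $\Phi=\varphi^2/2$ satisfies

- $0\le\Phi'\le\sqrt\alpha$ everywhere, and $\Phi'=\sqrt\alpha$ on $[6,\infty)$;
- $\Phi'\le1/2$ on $(-\infty,3]$, $\Phi'\le1$ on $[3,4]$, and $\Phi'=1$ on $[4,5]$.

Take $\omega\ge6$ with $\Phi(t)\ge\alpha^{1/3}t$ for $t\ge\omega$, and put $a_j=(2\omega)^{-j}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. For block $j$, define

$$G(y)=\chi(y_1)\big(4+S(y-4e_1)\big),\qquad R(y)=\Phi(y_1)-\gamma G(y),\qquad h_j(y)=\sqrt{\frac{2a_j}{\hat\sigma_j}R(y/a_j)}.$$

By Lemma 5.2(c) and (14), $\gamma\|\nabla G\|\le Cb$ everywhere, and $\gamma|G|\le Cby_1$ for $y_1\ge2$. Hence, for small $b$, $R$ is bounded away from zero on $\{y_1\ge2\}$, the function $h_j$ is smooth, and

$$\partial_1R\le\alpha^{3/4}\ \text{ everywhere},\qquad R(y)\ge\alpha^{1/4}y_1\ \text{ for }y_1\ge\omega.\tag{16}$$

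Let $B_j=jB$. On $B_j/a_j$ we have $\|D^iR\|\le C(j)(1+\gamma M^{i-1})$ for $1\le i\le p_j$. Since $\gamma\le4$ and $M\ge1$, a product of such bounds of total order $i$ is again at most $C(j)(1+\gamma M^{i-1})$. On $\{y_1\le2\}$ we have $\sqrt{2R}=\varphi(y_1)$. The chain rule and (14) now give

$$\|h_j\|_{C^{p_j}(B_j)}\le C(j)\sigma^{-1/2}(1+\gamma M^{p_j-1})\le C(j)\,b.$$

Choose $b$ so that this is at most $\tau2^{-j}\hat\sigma_{j-1}^{-3}$, where $\tau=\frac12\min\{1,\kappa\sqrt{\kappa_0}\}$. Then $h=\sum_jh_j$ is of class $C^p$, it vanishes for $y_1\le0$, and $\|h\|_{C^2(B)}\le\tau$. So A1–A3 hold and $x_0=0$ is feasible. If $\hat\sigma_1$ is large, the hypotheses of Lemma 5.1 hold at $y^0=0$ for every $\sigma=\hat\sigma_j$.

The blocks $h_i$ with $i<j$ vanish for $y_1\le a_{j-1}$. The blocks with $i>j$ have total $C^2(B)$ norm at most $\tau\hat\sigma_j^{-3}$. Therefore, for $\sigma\le\hat\sigma_j$ and $y\in B$ with $y_1\le a_{j-1}$,

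$$\nabla H_\sigma(y)=\nabla F(y)+\frac{\sigma}{\hat\sigma_j}\nabla R(y/a_j)+e(y),\qquad\|e(y)\|\le\hat\sigma_j^{-2}.\tag{17}$$

The same formula holds with $e=0$ wherever $y_1\le0$.

*The slow subproblem.* Let $\sigma=\hat\sigma_j$. Consider the curve $u\mapsto a_j(4e_1+\Gamma(u/a_j-4))$, which passes through $0$ at $u=0$. Put $S_1=4a_j$ and $S_2=(4+\ell)a_j$, and write $t=y_1/a_j$. The part of the tube with parameter at most $S_2$ has $t\le5$.

Where $t\le4$, (17) gives $\nabla H_\sigma=-\psi e_1+e$, with

$$\psi=1-\Theta'(y_1)-\Phi'(t)+\gamma\,(t\chi(t))'.$$

This is at least $1/2\ge\gamma$ for $t\le3$, and at least $\gamma$ for $3\le t\le4$. Where $4\le t\le5$, the terms $-1$ and $\Phi'$ cancel, and (17) has the form required in Lemma 5.3 with $\psi=\gamma$.

So Lemma 5.3 applies to a run from $x_0$ with $\sigma=\hat\sigma_j$ and any $\epsilon\le\hat\sigma_j^{-1/2}$. For the rule $\sigma_0=\epsilon^{-2}$, take $\epsilon=\hat\sigma_j^{-1/2}$. This run is then the first subproblem, and (15) gives the claim.

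*The rule $\sigma_0=\bar\sigma$.* Take $\epsilon=(a_j/\hat\sigma_j)^{1/2}$. We show that Algorithm 1 reaches the parameter $\hat\sigma_j$ and then restarts from $x_0$.

Let $(y,z)$ be the output of a subproblem with $\sigma\le\hat\sigma_j/\alpha$. Its penalty value is at most $Q_\sigma(0)=1/2$, so $y\in B$. If $y_1\le\omega a_j$, then (16) and (17) give

$$\partial_1H_\sigma(y)\le-1+\alpha^{-1/4}+\hat\sigma_j^{-2}<-\epsilon$$

for large $\hat\sigma_j$. This contradicts the stopping test of Algorithm 2. Hence $y_1>\omega a_j$.

Since $h\ge h_j$, (16) now yields $\frac12\hat\sigma_jh(y)^2\ge\alpha^{1/4}y_1$. In particular $h(y)>\epsilon$, so Algorithm 1 does not stop. Moreover, by (11) and for large $\hat\sigma_j$,

$$Q_{\hat\sigma_j}(y,z)\ge(\alpha^{1/4}-1)\,\omega a_j+\frac12-\frac1{2(1+\kappa^2\hat\sigma_j)}>\frac12=Q_{\hat\sigma_j}(x_0).$$

Thus the subproblem with parameter $\hat\sigma_j$ starts from $x_0$, and (15) applies again. ■

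### 5.4. *One constraint*

Here the valleys are placed in the objective, one after another.

**Theorem 5.5.** *Let $n\ge2$, $m=1$ and $2\le p\le\infty$, and fix $\alpha,\beta,\rho,t_0$. There is a problem satisfying A1–A3, with a linear constraint and feasible point $x_0=0$, such that for $\sigma_0=\epsilon^{-2}$,*

$$PE(\epsilon)\ge\epsilon^{-3-\theta}|\log\epsilon|^{-n}$$

*along a sequence $\epsilon\to0$.*

**Proof.** Let $a_j=2^{-j-2}$, and attach the index $j$ to the objects $\Gamma,S,\ell,M,\gamma$ of block $j$, writing $S^{(j)}$ for $S$. Put $o_1=0$ and $o_{j+1}=o_j+a_j\Gamma_j(\ell_j)+a_je_1$. Let $\pi_j$ be the first coordinate of $o_j$. The slabs $\pi_j\le y_1\le\pi_j+a_j$ are disjoint and lie in $\{0\le y_1\le1/2\}$. The function

$$U_j(y)=a_jS^{(j)}\big((y-o_j)/a_j\big)-(y_1-\pi_j)$$

is constant on each side of the $j$th slab.

Let $\chi_j:\mathbb R\to[0,1]$ be smooth, equal to $1$ up to $\pi_j+a_j$ and to $0$ from $\pi_{j+1}$ on. Define $\phi(0)=0$, $\phi'=\sum_j(\gamma_j-\gamma_{j+1})\chi_j$, and

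$$F(y)=\sum_{i=1}^d\Theta(y_i)-\phi(y_1)-\sum_j\gamma_jU_j(y).$$

By (14) with $\bar m=1$, we have $\gamma_j(\|U_j\|_{C^{p_j}}+\|\chi_j\|_{C^{p_j}})\le C(j)b$. Choose $b$ so that this is at most $2^{-j}$. Then $F$ is of class $C^p$ and coercive. Its Hessian and $F(0)-\min F$ are bounded independently of the remaining choices, and $\|\nabla F(0)\|=\gamma_1\le1$. So Lemma 5.1 applies if $\hat\sigma_1$ is large.

Fix $j$. Join the curves $o_i+a_i\Gamma_i([0,\ell_i])$, $i\le j$, by the segments parallel to $e_1$ between them, and extend both ends by half-lines. The resulting curve has a regular tube of radius $\min_{i\le j}\eta a_i/M_i$. This radius is at least $\hat C\hat\sigma_j^{-1/2}$ for small $b$ and large $\hat\sigma_j$. Let $S$ be the parameter of the nearest point.

In this tube, $\nabla F=-\gamma_i\nabla S$ on the $i$th slab, for $i\le j$. At the other points before the $j$th slab, $\nabla S=e_1$ and $\nabla F=-(\phi'(y_1)-\Theta'(y_1))e_1$, where $\phi'-\Theta'\ge\gamma_j$. Hence Lemma 5.3 applies with $e=0$, where $[S_1,S_2]$ corresponds to the $j$th slab. Taking $\epsilon=\hat\sigma_j^{-1/2}$ and using (15) completes the proof. ■

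Theorems 4.1, 5.4 and 5.5 together answer the question of Section 1.

**Corollary 5.6.** *Fix $n\ge2$, $m\ge1$, $2\le p\le\infty$ and the parameters of the method, and let $\sigma_0=\epsilon^{-2}$. Over all problems satisfying A1–A3 and all feasible starting points,*

$$\max\ \limsup_{\epsilon\to0}\frac{\log PE(\epsilon)}{\log(1/\epsilon)}=3+\min\left\{1,\ \min\{m,2\}\,\frac{n-2}{p-1}\right\}.$$

*If $m\ge2$, the same holds for every constant $\sigma_0\ge1$.*

**Remark 5.7.** No exponent below $3$ is valid for all polynomial problems in Theorem 4.2. Take $n=2$, $m=1$, $F(y)=y^{2N}/(2N)$, $x_0=(1,0)$, and $\sigma_0=\epsilon^{-2}\in\Sigma$ large. By Lemma 5.1, $s_i\le C\epsilon^2$. To stop, $y$ must cross the interval $[y_*,2y_*]$, where $y_*=\epsilon^{1/(2N-1)}$. Near this interval it moves by at most $C\epsilon^3$ per step. Hence $PE(\epsilon)\ge C^{-1}\epsilon^{-3+1/(2N-1)}$.

## 6. Conclusion

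We determined the worst exponent that the quadratic penalty method with an Armijo gradient inner solver can display on a single equality constrained problem with compact sublevel sets. For $\sigma_0=\epsilon^{-2}$ it equals $3+\theta$, with $\theta$ given by (1). For $m\ge2$ it has the same value for every constant $\sigma_0$. In particular, the exponent $4$ of [6] is attained by $C^2$ problems in three variables, but by no $C^\infty$ problem.

The improved upper bounds have constants that depend on the dimension, so they describe the limit $\epsilon\to0$ for a given problem. For one constraint and constant $\sigma_0$, we have proved only the upper bound. The exact exponents for other inner solvers also remain open.

## Appendix 1. Proof of Lemma 5.2

Here the constants depend only on $d$ and on the order of differentiation.

**A lattice path.** We define paths $\mathcal P_l$ joining $0$ to the opposite corner of $[0,M_l]^d$. Let $M_0=1$, and let $\mathcal P_0$ follow the edges of the unit cube in the directions $e_1,\dots,e_d$.

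To form $\mathcal P_l$, arrange $3^d$ cubes of side $M_{l-1}$ in an array with gaps $3^{l-1}$, indexed by $\iota\in\{0,1,2\}^d$. Visit them in the back-and-forth order from $(0,\dots,0)$ to $(2,\dots,2)$. Each move changes one index $\iota_k$ by one, and increases it exactly when $\sum_{k'\ne k}\iota_{k'}$ is even. In cube $\iota$, place a copy of $\mathcal P_{l-1}$, reflected in each coordinate $k$ for which this sum is odd. The exit corner of each copy then faces the entry corner of the next across a gap. Join these corners by a segment.

This gives a self-avoiding lattice path with $M_l=3^l(1+2l/3)$. Its length satisfies $\Lambda_l=3^d\Lambda_{l-1}+(3^d-1)3^{l-1}$. Since $d\ge2$,

$$3^{ld}\le\Lambda_l\le C3^{ld}.$$

Let $L$ be the largest index with $M_L\le M$, so that $M\le5M_L$. Extend $\mathcal P_L$ at both ends by outward half-lines parallel to $e_1$.

**Arcs and chords.** We claim that any two points of this path satisfy

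$$\operatorname{arc}(y,y')\le C(1+\|y-y'\|)^d.\tag{18}$$

First let $y'$ be an endpoint of a copy that contains $y$. Take the smallest $l$ such that $y$ lies on the subcopy of $\mathcal P_l$ ending at $y'$. If $l\ge1$, then $y$ lies outside the corner cube of side $M_{l-1}\ge3^{l-1}$ at $y'$. Since the arc has length at most $\Lambda_l$, (18) follows. For $l=0$ it is trivial.

For two general points of $\mathcal P_L$, take the smallest copy of some $\mathcal P_l$ that contains both. We may assume $l\ge1$. Its subcubes and joining segments are faces of a product grid whose spacings are at least $3^{l-1}$. If the points lie in disjoint faces, their distance is at least $3^{l-1}$, and (18) holds. It is trivial if they lie on one segment.

Otherwise, one point lies on a segment attached at a corner $v$ of the subcube that contains the other. Then $\|y-y'\|\ge\max\{\|y-v\|,\|y'-v\|\}$, and the endpoint case applies. The same argument handles a point on a half-line and a point of $\mathcal P_L$. For one point on each half-line, the arc is at most $\|y-y'\|+\Lambda_L$, and $\|y-y'\|\ge M_L$. This proves (18).

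**Smoothing.** Replace each right-angle corner, within distance $1/4$ of its vertex, by a copy of one fixed smooth arc. Parametrize the resulting curve $\tilde\Gamma$ by arc length, with $\tilde\Gamma(u)=ue_1$ on the first half-line. Inequality (18) is preserved.

Up to translation, only finitely many local configurations occur. Hence $\tilde\Gamma$ has a regular tube of a fixed radius $\eta_0<1/4$. On it, the nearest-point parameter $\tilde S$ and the squared distance $\tilde P$ have uniformly bounded derivatives of each positive order.

**Extension.** The function $U(u)=u-\langle\tilde\Gamma(u),e_1\rangle$ increases from $0$ to a constant $U_\infty\le CM_L^d$. By (18),

$$|U(u)-U(u')|\le C\min\{1+\|\tilde\Gamma(u)-\tilde\Gamma(u')\|,\ M_L\}^d.\tag{19}$$

Take a Whitney partition of unity $\{\varphi_\nu\}$ for the complement of $\tilde\Gamma\times\{0\}$ in $\mathbb R^{d+1}$ [10, Chapter VI]. Let $u_\nu$ be the parameter of a point of the curve nearest to the $\nu$th Whitney cube, and put

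$$V(y)=\sum_\nu U(u_\nu)\,\varphi_\nu(y,1).$$

Write $\delta=(1+\tilde P(y))^{1/2}$. A bounded number of the $\varphi_\nu$ have $(y,1)$ in their support. Each of these satisfies $\|D^i\varphi_\nu\|\le C\delta^{-i}$ and $\|\tilde\Gamma(u_\nu)-y\|\le C\delta$. Subtracting the value of $U$ at a point nearest to $y$ and using (19), we obtain, for $i\ge1$,

$$\|D^iV(y)\|\le C\delta^{-i}\min\{\delta,M_L\}^d\le CM_L^{\max\{d-i,0\}}.\tag{20}$$

Also $0\le V\le U_\infty$. On the tube, $\tilde S-y_1-V$ and each of its derivatives are bounded by constants.

Add to $V$ this difference, multiplied by a smooth cutoff in $\tilde P$ that is supported in the tube and equals $1$ on the tube of radius $\eta_0/2$. Then use cutoffs in $y_1/M_L$ to blend the result to $0$ across $[-2M_L,-M_L]$, and to $U_\infty$ across $[2M_L,3M_L]$. The blending changes nothing on the smaller tube, where the function already has these values.

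By the Leibniz rule, the resulting function $W$ satisfies $|W|\le CM_L^d$ and the final bound in (20). On the smaller tube, $W=\tilde S-y_1$.

Finally, rescale by setting

$$\Gamma(u)=\frac{\tilde\Gamma(5M_Lu-2M_L)+2M_Le_1}{5M_L},\qquad S(y)=y_1+\frac{W(5M_Ly-2M_Le_1)}{5M_L},\qquad\ell=1+\frac{U_\infty}{5M_L}.$$

Properties (b) and (c) follow from this scaling, as does the shape of the curve in (a). The length satisfies $\ell\ge C^{-1}3^{Ld}/M_L\ge C^{-1}M^{d-1}(\log M)^{-d}$, which completes the proof. ■
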